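\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\ee}{\mathbf e}
\newcommand{\pf}{p_{\rm first}}
\newcommand{\pl}{p_{\rm last}}
\newcommand{\po}{p_{\rm only}}
\newcommand{\pa}{p_{\rm any}}
\newcommand{\LS}{\mathcal L_{\rm Sm}}
\newcommand{\LA}{\mathcal L_{\rm all}}
\newcommand{\LR}{\mathcal L_{R}}

\title{A quantitative Narayana theorem for dominance refinements of the Smirnov two-sample test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Di Bucchianico and Loeb proved Narayana's conjecture that the Smirnov test with sample sizes $m,n$ has a nontrivial dominance refinement exactly when $d=\gcd(m,n)>1$. We determine how much refinement gains. The refinements have $mn\,e^{\Theta(d)}$ distinct significance levels in all. With $\sigma=\sqrt{mn(m+n)}$, the worst error in attaining a nominal level below a fixed $\alpha<1$ has order $d/\sigma$ for the Smirnov test, $1/\sigma$ for each saturated refinement, and $e^{-\Theta(\sqrt d)}/\sigma$ when the refinement is chosen to fit the level. These estimates hold for all sample sizes. We also find an asymptotically optimal saturated refinement, with the sharp constant, and show that against each monotone likelihood ratio alternative some saturated refinement is strictly more powerful than the randomized Smirnov test at every new level.
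\end{abstract}

\section{Introduction}

Consider independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ with continuous distribution functions $F$ and $G$, and empirical distribution functions $F_m$ and $G_n$. The upper-tailed Smirnov test rejects $H_0:F=G$ for large values of
\[
D^+_{mn}=\sup_t\,(F_m(t)-G_n(t)).
\]
Without randomization it attains only finitely many significance levels, called its {\bf natural levels}.

Narayana introduced dominance refinements to obtain more levels. His computations for $3\le m=n\le10$ showed a gain in power against Lehmann alternatives (see Narayana (1979, Chapters 2 and 3)). Let $d=\gcd(m,n)$. Di Bucchianico and Loeb (1995) showed that the Smirnov test and its saturated refinements have, respectively,
\[
\frac{d^2+mn(2d-1)+d(m+n)}{2d^2}
\qquad\mbox{and}\qquad
\frac{(m+1)(n+1)-d+1}{2}
\]
natural levels. They deduced Narayana's conjecture that nontrivial refinements exist exactly when $d>1$, and they counted the refinements. Their theorem does not say how many different levels the refinements provide together, how close these come to a prescribed level, or which refinement to use.

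There is related work on the null distribution. Hodges (1958) pointed out its irregular dependence on $m$ and $n$. Vincze supplemented $D^+_{mn}$ by the first place where the supremum is attained (see Vincze (1967)); this corresponds to one particular saturated refinement. Exact joint distributions are given by Steck and Simmons (1973) and Saran and Sen (1982). Golikov et al.\ (2026) discuss the large atoms caused by a large $d$, and break the ties by a hash function for computational purposes. I know of no work on the questions above for general dominance refinements.

This paper answers these questions and extends Narayana's power comparison, one alternative at a time, to all sample sizes. For instance, when $m=n$, the Smirnov test misses a nominal level by an amount of order $n^{-1/2}$ in the worst case, as the classical reflection formula shows. We find that every saturated refinement reduces this to order $n^{-3/2}$. A refinement chosen for the given level reduces it to $e^{-\Theta(\sqrt n)}$, and no further.

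\section{Dominance refinements and their levels}

This section fixes the notation. We write
\[
N=m+n,\qquad \nu=mn/N,\qquad \sigma=\sqrt{mnN}=N\sqrt\nu .
\]
Note that $d\le\min(m,n)\le2\nu$, and that $\nu\to\infty$ if and only if $\min(m,n)\to\infty$.

Read the pooled sample in increasing order, stepping east for an $X$ and north for a $Y$. This gives the {\bf Gnedenko path} $\omega$ from $(0,0)$ to $(m,n)$. Under $H_0$ its law $\PP$ is uniform. Let $S_k$ be the value of $nx-my$ at the vertex reached after $k$ steps. Then $S$ has $m$ steps $+n$ and $n$ steps $-m$, and
\[
M=\max_k S_k=mnD^+_{mn}.
\]
We say that $\omega$ {\bf dominates} a path $\pi$ if $S_k(\omega)\le S_k(\pi)$ for all $k$. Each $\pi$ defines a test, which rejects when $\omega$ fails to dominate $\pi$. For $r\ge0$, the {\bf $r$-profile} is the path whose test rejects when $M>r$. A {\bf dominance refinement} is a chain in the dominance order obtained by inserting paths between consecutive profiles. It is {\bf saturated} if no further path can be inserted.

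A {\bf cell} is a lattice point $v=(x,y)$ of $[0,m]\times[0,n]$ with $nx-my>0$. To a cell we always attach the numbers
\[
r=nx-my,\qquad k=x+y,\qquad \lambda=r/\sigma,\qquad t=k/N,\qquad u=t(1-t).
\]
Let $V_r$ be the set of cells on the line $nx-my=r$. It is empty unless $d\mid r$ and $r\le mn$. Neighbouring cells of $V_r$ differ by $\ee=(m/d,n/d)$. Hence their values of $t$ differ by $1/d$, and $|V_r|\le d$. Reversing the path and exchanging the samples turns $(m,n,r,t)$ into $(n,m,r,1-t)$; we refer to this as {\bf symmetry}.

The $r$-profile differs from the $(r-1)$-profile by one unit square at each cell of $V_r$, and these squares can be flipped independently (Di Bucchianico and Loeb (1995, proof of part 4 of the Theorem)). So the paths between the two profiles correspond to the subsets $A\subseteq V_r$, and the level belonging to $A$ is
\[
L(r,A)=\PP(M>r)+\PP(M=r,\ \omega\mbox{ visits }A).
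\]
A saturated refinement is a choice, for every $r$, of the order in which the cells of $V_r$ are added to $A$. The {\bf first-touch refinement} adds them in order of increasing $t$. It ranks outcomes by Vincze's statistic.

Let $\LS$ be the set of levels of the Smirnov test, $\LR$ that of a refinement $R$, and $\LA$ the union of all the $\LR$. Each of these sets contains $0$. For $0<\alpha<1$, the {\bf defect} of such a set $\mathcal L$ is
\[
\delta_\alpha(\mathcal L)=\sup_{0\le\beta\le\alpha}\bigl(\beta-\max\{l\in\mathcal L: l\le\beta\}\bigr).
\]
It measures how conservative we may be forced to be at nominal levels up to $\alpha$.

Two small cases illustrate what the counts of paths do not reveal.
\begin{itemize}
\item {\bf ($m=4$, $n=2$)} In units of $1/15$, the Smirnov levels are $0,1,3,8,12$. The two cells of $V_2=\{(1,0),(3,1)\}$ give the new levels $11$ and $10$. The two cells of $V_4=\{(2,0),(4,1)\}$ both give $6$. Thus different paths may have the same level.
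\item {\bf ($m=n=2$)} Each cell of $V_2=\{(1,0),(2,1)\}$ gives a test of level $1/2$. Their powers against $G=F^2$ are $99/135$ and $90/135$. The randomized Smirnov test of level $1/2$ has power $91/135$. Thus a badly chosen refinement is worse than randomization.
\end{itemize}

\section{Main Results}

We first estimate the increase in level caused by adding one cell. The theorem then follows by studying how these increases vary along a line.

The letters $c$ and $K$ denote positive absolute constants that may change from line to line. The sign $\asymp$ means that a ratio lies between two such constants. We use the FKG inequality (Fortuin, Kasteleyn and Ginibre (1971)): two increasing functions are nonnegatively correlated, both for independent two-valued steps and for the uniform law on a finite distributive lattice.

We need an auxiliary ballot estimate. Its lower bound is due to Meng (2009). For the upper bound we follow the three-block method of Addario-Berry and Reed (2008), taking care that the constant does not depend on the steps.

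\begin{lem}\label{ballot}
Let $a,b>0$. Let $T_1,\dots,T_k$ be the partial sums of a uniformly random arrangement of $x$ steps $+a$ and $y=k-x$ steps $-b$, where $h=ax-by\ge0$. Then
\[
\frac{\lceil h/a\rceil}{k}\le\PP(T_1,\dots,T_k>0)\le\PP(T_1,\dots,T_k\ge0)\le K\,\frac{1+h/a}{k}.
\]
\end{lem}

{\em Proof}: Put $T_0=0$, continue the steps periodically, and let $\mu_i=\min_{j\ge i}T_j$. The $k$ numbers
\[
\mu_{i+1}-\mu_i=\Bigl(\min_{1\le j\le k}(T_{i+j}-T_i)\Bigr)^+,\qquad 0\le i<k,
\]
lie in $[0,a]$ and add up to $h$. So at least $\lceil h/a\rceil$ of them are positive. They are identically distributed, which gives the lower bound and the identity
\begin{equation}\label{cycle}
\EE\Bigl(\min_{1\le j\le k}T_j\Bigr)^+=h/k.
\end{equation}

The upper bound is trivial if $y=0$ or $k\le2$. So assume $x,y\ge1$ and $k\ge3$. Put $\ell=\lfloor k/3\rfloor\ge k/5$, $p=x/k$ and $q=y/k$. Let $W$ be the walk with independent steps $+a,-b$ of probabilities $p,q$. Its steps have mean $h/k$ and variance $s^2=pq(a+b)^2$.

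The first $\ell$ and last $\ell$ steps of $T$ have joint density at most $K$ with respect to $2\ell$ independent steps of $W$. Indeed, the density is a point probability of ${\rm Bin}(k-2\ell,p)$, which is at most $K(kpq)^{-1/2}$, divided by $\binom kx p^xq^y\asymp(kpq)^{-1/2}$. Reading the last block backwards, we get
\[
\PP(T_1,\dots,T_k\ge0)\le KP_1P_2,\qquad
P_1=\PP\Bigl(\min_{j\le\ell}W_j\ge0\Bigr),\quad P_2=\PP\Bigl(\max_{j\le\ell}W_j\le h\Bigr).
\]

Let $\widetilde W_j=W_j-jh/k$, and let $\rho$ be the first time that $\widetilde W$ exceeds $h$. The martingale $h+a-\widetilde W_{j\wedge\rho}$ is nonnegative. With the FKG inequality this gives
\[
h+a\ge\EE(\widetilde W_\ell^-;\ \rho>\ell)\ge\EE(\widetilde W_\ell^-)\,\PP(\rho>\ell)\ge\EE(\widetilde W_\ell^-)\,P_2 .
\]
Since $\ell pq\ge1/10$, we have $\EE\widetilde W_\ell^4\le K(s^2\ell)^2$. H\"older's inequality then gives $2\EE\widetilde W_\ell^-=\EE|\widetilde W_\ell|\ge cs\sqrt\ell$. Hence
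\begin{equation}\label{P2}
P_2\le\min\Bigl(1,\ \frac{K(h+a)}{s\sqrt k}\Bigr).
\end{equation}

Let $\Gamma$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $\ell$. For $\xi\ge0$ put $Q(\xi)=\PP(W_j\ge-\xi\mbox{ for all }j<\Gamma)$. Stopping at the first passage below $-\xi$ shows that $Q(\xi+\xi')\le Q(\xi)+Q(\xi')$. Therefore $\int_0^aQ\ge aQ(a)/2$. Since $\PP(\Gamma\le\ell)\ge1/2$, conditioning on the first step gives
\[
\frac{P_1}2\le pQ(a)\le\frac{2p}a\int_0^aQ(\xi)\,d\xi
=\frac2a\,\EE\Bigl(\min_{1\le j\le\Gamma}W_j\Bigr)^+
=\frac2a\,\EE\frac{W_\Gamma^+}{\Gamma}.
\]
The last equality is (\ref{cycle}), applied given $\Gamma$ and $W_\Gamma$. Now $\EE W_j^+\le jh/k+s\sqrt j$ and $\EE\Gamma^{-1/2}\le3/\sqrt\ell$. So $P_1\le(K/a)(h/k+s/\sqrt k)$. Multiplying by (\ref{P2}) finishes the proof.\hfill$\Box$
\medskip

For a cell $v$, let $\pa(v)$ be the probability that $\omega$ visits $v$ and $S$ attains its maximum there. Let $\pf(v)$, $\pl(v)$ and $\po(v)$ be the probabilities that $v$ is the first, the last, and the only such vertex. Define the {\bf weight} of $v$ by
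\[
w(v)=\frac{\lceil r/m\rceil\,\lceil r/n\rceil}{k(N-k)}\,H(v),\qquad
H(v)=\PP(\omega\mbox{ visits }v)=\binom kx\binom{N-k}{m-x}\Big/\binom Nm .
\]

\begin{lem}\label{gap}
There is an absolute constant $K_0$ such that, for all $A\subset V_r$ and $v\in V_r\setminus A$,
\[
w(v)\le\po(v)\le L(r,A\cup\{v\})-L(r,A)\le\pa(v)\le K_0\,w(v).
\]
Moreover, $\PP(M=0)\le K/N$.
\end{lem}

{\em Proof}: The difference of levels is the probability that $M=r$ and that $\omega$ visits $v$ but avoids $A$. This gives the two middle inequalities. Given that $\omega$ visits $v$, its parts before and after $v$ are independent and uniform. Apply Lemma~\ref{ballot} with $h=r$ to the first part with its steps in reverse order ($a=n$), and to the second part with its signs changed ($a=m$). This gives the outer inequalities. For the last claim, apply Lemma~\ref{ballot} to $-S$ with $h=0$.\hfill$\Box$

\begin{lem}\label{weight}
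Put $\chi(\xi)=e^\xi-1-\xi$ and $\bar t=\min(t,1-t)$.

{\bf 1.} If $r\ge N$ and $0<s\le\sqrt\nu$, then $\sigma w(v)\le K\lambda s^2e^{\bar ts^2}/\chi(s\lambda/2)$.

{\bf 2.} Every cell satisfies $w(v)\le K/(r+N)$.

{\bf 3.} Let $r\ge N$. Every lattice point of the line $nx-my=r$ with $u\ge2\lambda/\sqrt\nu$ is a cell, and for these cells
\[
\sigma w(v)\asymp\lambda^2u^{-3/2}e^{-I(t)}.
\]
Here $I$ depends on $m,n,r$, is smooth on the interval $t(1-t)\ge2\lambda/\sqrt\nu$, and satisfies
\[
0\le I(t)\le\frac{\lambda^2}{t(1-t)},\qquad
\frac{\lambda^2}{3t^2}-\frac{\lambda^2}{(1-t)^2}\le-I'(t)\le\frac{\lambda^2}{t^2}.
\]
\end{lem}

{\em Proof}: Put $z=r/N=\lambda\sqrt\nu$, so that $x=mt+z$ and $y=nt-z$. For $r\ge N$ the definition of $w$ gives
\begin{equation}\label{wH}
\sigma w(v)\asymp\lambda z\,H(v)/u.
\end{equation}

{\bf 1.} Let $Z=S_k/N$. This is the centred hypergeometric number of east steps among the first $k$ steps, and $H(v)=\PP(Z=z)$. The ratio
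\[
\frac{H(x+1,y-1)}{H(x,y)}=\frac{(m-x)y}{(x+1)(n-y+1)}
\]
is at most $1$ when $nx\ge my$. So the point probabilities of $Z$ decrease on $[0,\infty)$, and $H(v)\le(2/z)\PP(Z\ge z/2)$.

Exponential moments for sampling without replacement are at most those for sampling with replacement (Hoeffding (1963, Theorem 4)). Apply this to the shorter of the two parts of the path. Since $\chi(\xi)\le\xi^2$ for $|\xi|\le1$, we obtain $\EE e^{\theta Z}\le e^{\nu\bar t\theta^2}$ for $|\theta|\le1$. With $\theta=s/\sqrt\nu$, Markov's inequality gives
\[
\PP(Z\ge z/2)\le\frac{\EE\chi(\theta Z)}{\chi(\theta z/2)}\le\frac{\bar ts^2e^{\bar ts^2}}{\chi(s\lambda/2)}.
\]
Now use (\ref{wH}) and $u\ge\bar t/2$.

{\bf 2.} For $r\ge N$, let $s\to0$ in part 1. For $r<N$, assume by symmetry that $m\ge n$, so that $\lceil r/m\rceil\le2$. If $k\le N/2$, then $\lceil r/n\rceil\le x\le k$ gives $w(v)\le4/N$. If $k>N/2$, note that a path through $v$ has a north step after $v$. Thus $H(v)\le(N-k)n/N$, and $\lceil r/n\rceil\le2N/n$ gives $w(v)\le8/N$.

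{\bf 3.} Write the four numbers $x,y,m-x,n-y$ as $\mu_i(1+\epsilon_i)$, where the $\mu_i$ are $mt,nt,m(1-t),n(1-t)$ and $\epsilon_i=\pm z/\mu_i$. Since $\mu_i\ge\nu u\ge2z$, we have $|\epsilon_i|\le1/2$. In particular all four numbers are positive. Stirling's formula gives $H(v)\asymp(\nu u)^{-1/2}e^{-I(t)}$, where
\[
I(t)=\sum_{i=1}^4\mu_i\bigl((1+\epsilon_i)\log(1+\epsilon_i)-\epsilon_i\bigr),\qquad
-I'(t)=\sum_{i=1}^4\mu_i'\bigl(\epsilon_i-\log(1+\epsilon_i)\bigr).
\]
The brackets in the first sum lie in $[0,\epsilon_i^2]$, and those in the second lie in $[\epsilon_i^2/3,\epsilon_i^2]$. The claims follow from $z^2(1/m+1/n)=\lambda^2$ and (\ref{wH}).\hfill$\Box$
\medskip

The cells near the ends of a line are very light. The next lemma uses them to adjust the level.

\begin{lem}\label{greedy}
Let $r>0$, $\lambda=r/\sigma$ and $\PP(M>r)\le\beta\le\PP(M\ge r)$. Then some $A\subseteq V_r$ satisfies
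\[
0\le\beta-L(r,A)\le\frac{K}{r+N}\,e^{-c\lambda\sqrt d}.
\]
\end{lem}

{\em Proof}: Start with $A=\emptyset$ and run through $V_r$ in order of nonincreasing $\bar t$. Add each cell to $A$ if the level remains at most $\beta$. If no cell is refused, then $L(r,A)=\beta$. Otherwise let $v$ be the last cell refused. All later cells were accepted, so by Lemma~\ref{gap} the final set satisfies
\begin{equation}\label{refuse}
0\le\beta-L(r,A)<K_0w(v)-\sum_{v'\ {\rm after}\ v}w(v').
\end{equation}
It suffices to bound $w(v)$. If $r<N$, then $\lambda\sqrt d\le\sqrt2$, and part 2 of Lemma~\ref{weight} is enough. Let $r\ge N$, and assume by symmetry that $t\le1/2$. For an integer $J\ge1$ to be chosen, put
\[
B=12\sqrt J,\qquad t_0=B\lambda/\sqrt d+2J/d.
\]

Suppose that $t\ge t_0$. Every $t'\in[t-J/d,t]$ then satisfies $t'\ge B\lambda/(2\sqrt d)$, and hence $t'(1-t')\ge3\lambda/\sqrt d\ge2\lambda/\sqrt\nu$. Part 3 of Lemma~\ref{weight} applies and gives $I(t')-I(t)\le4J/B^2\le1$. Thus $v-\ee,\dots,v-J\ee$ are cells, they come after $v$, and each has weight at least $c_0w(v)$, where $c_0$ is absolute and independent of $J$. For $J=\lceil K_0/c_0\rceil$ this contradicts (\ref{refuse}).

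With this $J$ we therefore have $t<t_0$. Take $s=\sqrt d/(4B)\le\sqrt\nu$ and $\xi=s\lambda/2$. Then $ts^2\le\xi/2+1$, and part 1 of Lemma~\ref{weight} gives
\[
w(v)\le\frac Kr\,\frac{\xi^2e^{\xi/2}}{\chi(\xi)}\le\frac Kr\,e^{-\xi/4}.
\]
This is the required bound.\hfill$\Box$
\medskip

For sharp constants we need three classical facts. First, the partial sums of randomly permuted numbers with sum $0$, sum of squares $1$ and largest modulus tending to $0$ converge in law to the Brownian bridge (Billingsley (1968, Theorem 24.1)). This applies to $S/\sigma$ whenever $\nu\to\infty$. In particular,
\begin{equation}\label{smirnov}
\PP(M\ge\lambda\sigma)\to e^{-2\lambda^2}\qquad(\lambda>0).
\end{equation}

Second, the maximum of the bridge and its almost surely unique location have joint density
\[
f(\lambda,t)=\sqrt{\frac2\pi}\,\frac{\lambda^2}{(t(1-t))^{3/2}}\exp\Bigl(-\frac{\lambda^2}{2t(1-t)}\Bigr).
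\]
We set $f=0$ for $t\notin(0,1)$. The location is uniform, and $\int f(\lambda,t)\,dt=4\lambda e^{-2\lambda^2}$. Shifting the bridge cyclically to start at its maximum gives the negative of a standard Brownian excursion (Vervaat (1979)). The excursion at time $t$, or at time $1-t$, has density $f(\cdot,t)$.

Third, write $(m',n',N')=(m,n,N)/d$ and $\varpi=(m/N)^{m'}(n/N)^{n'}$. Let $a_j$ be $\varpi^j$ times the number of paths from $(0,0)$ to $j\ee$ on which $nx-my\le0$, and let $b_j=\binom{jN'}{jm'}\varpi^j$. The formula of Bizley (1954) says that $\sum_{j\ge0}a_jX^j=\exp\sum_{j\ge1}b_jX^j/(jN')$. Define
\[
\kappa=\sum_{j\ge0}a_j=\exp\sum_{j\ge1}\frac{b_j}{jN'} .
\]
By Stirling's formula, $b_j$ lies between $c$ and $1$ times $(2\pi jm'n'/N')^{-1/2}$. Hence
\[
0<\log\kappa\le\zeta(3/2)\,(2\pi m'n'N')^{-1/2}.
\]
So $\kappa<2$ if $m\ne n$, and $\kappa\to1$ as $N'\to\infty$. For $m=n$ the Catalan series gives $\kappa=2$.

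For a fixed step distribution, local limit theorems of the following kind are well known; see Caravenna and Chaumont (2013). We need one in which $m/n$ varies freely. The passage from weak to local convergence by log-concavity is the device of Bender (1973).

\begin{lem}\label{local}
Fix $\lambda_0>0$ and let $\nu\to\infty$. Uniformly over the cells with $\lambda\ge\lambda_0$,
\[
\sigma\pf(v)=f(\lambda,t)+o(1),\quad
\sigma\pa(v)=\kappa f(\lambda,t)+o(1),\quad
\sigma\po(v)=\frac{f(\lambda,t)}{\kappa}+o(1).
\]
\end{lem}

{\em Proof}: We may pass to a subsequence with $(\lambda,t)\to(\lambda_*,t_*)\in[\lambda_0,\infty]\times[0,1]$. Eventually $r\ge N$. If $\lambda_*=\infty$, then $\sigma w(v)\to0$ by part 2 of Lemma~\ref{weight}. If $t_*\in\{0,1\}$, the same follows from part 1 with $s=\min(\sqrt\nu,\bar t^{-1/2})$. In both cases $f(\lambda,t)\to0$, and Lemma~\ref{gap} gives the result. So assume $\lambda_*<\infty$ and $0<t_*<1$, and put $f_*=f(\lambda_*,t_*)$.

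Let $\tau$ be the first time at which $S$ is maximal. Let $\eta$ be the path obtained by moving the first $\tau$ steps of $\omega$ to the end. This maps $\{\tau=j\}$ bijectively onto the set $\mathcal D_j$ of paths with $S\le0$ and $S_i<0$ for $N-j\le i<N$. On $\{\tau=j\}$ we have $M=-S_{N-j}(\eta)$.

The sets $\mathcal D_j$ decrease with $j$, so $\PP(\tau=j)$ is nonincreasing. Since $\tau/N$ is asymptotically uniform, $N\PP(\tau=j)\to1$ uniformly for $j/N$ in compact subsets of $(0,1)$. For such $j$, the nested sets $\mathcal D_j$ and $\mathcal D_k$ have asymptotically equal sizes, so their uniform laws are $o(1)$ apart in total variation. The law of $\eta$ is a mixture of the uniform laws on the $\mathcal D_j$. It is therefore $o(1)$ away from the law of $\eta$ given $\tau=k$. By the continuous mapping theorem and Vervaat's theorem, the law of $M/\sigma$ given $\tau=k$ converges weakly to the density $f(\cdot,t_*)$.

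This conditional law is log-concave with no internal zeros. Indeed, the number of paths with first maximum at $(x,k-x)$ is a product of two counts. One counts $k$-step walks with $x$ up steps and positive partial sums. The other counts $(N-k)$-step walks with $m-x$ up steps and nonpositive partial sums. As a function of the number of up steps, each count is obtained by repeatedly convolving with $(1,1)$ and restricting to a half-line. These operations, and products, preserve the property.

Let $g$ be the conditional mass function of $M/\sigma$ divided by its span $N/\sigma$, which tends to $0$. Averages of $g$ over fixed intervals converge to those of $f(\cdot,t_*)$. Given $\epsilon>0$, choose $\gamma>0$ small. Eventually each of the intervals
\[
\lambda_*+[-2\gamma,-\gamma],\qquad\lambda_*+[\gamma,2\gamma],\qquad\lambda_*+[3\gamma,4\gamma]
\]
contains a lattice point with $g\ge e^{-\epsilon}f_*$ and one with $g\le e^{\epsilon}f_*$. Interpolating the concave function $\log g$ between the first two intervals gives $g(\lambda)\ge e^{-\epsilon}f_*$. Extrapolating from the last two gives $g(\lambda)\le e^{7\epsilon}f_*$. Thus $\sigma\pf(v)=N\PP(\tau=k)g(\lambda)\to f_*$. By symmetry, also $\sigma\pl(v)\to f_*$.

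Let a superscript $(i)$ refer to the sample sizes $(im',in')$. If the maximum is attained at $v$, and first attained at $v-j\ee$, delete the part of the path between these two points. This gives
\begin{equation}\label{delete}
\pa(v)=\sum_ja_j\,\frac{b_{d-j}}{b_d}\,\pf^{(d-j)}(v-j\ee),
\end{equation}
summed over the $j\ge0$ for which $v-j\ee$ has nonnegative coordinates. Here $i=d-j\ge1$. In the smaller problem $r/N$ is unchanged, $\sigma$ becomes $\sigma(i/d)^{3/2}$, and $\lambda$ becomes $\lambda(d/i)^{1/2}$. Also $b_i/b_d\le K(d/i)^{1/2}$. Part 1 of Lemma~\ref{weight} with $s=1/2$ gives $\sigma w\le K\lambda^{-4}$ whenever $r\ge N$. Applying this in the smaller problem, we see that the $j$th term of (\ref{delete}) is at most $Ka_j\lambda^{-4}/\sigma$.

Pass to a further subsequence on which either $N'\to\infty$ or $(m',n')$ is constant. In the first case $\sum_{j\ge1}a_j=\kappa-1\to0$, so only the term $j=0$ matters. In the second case $d\to\infty$, and $\sigma$ times the $j$th term tends to $a_jf_*$, so dominated convergence applies. In both cases $\sigma\pa(v)=\kappa f_*+o(1)$. Finally, $\po\pa=\pf\pl$, because the two parts of a path through $v$ are independent.\hfill$\Box$
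\medskip

Put $\lambda_\alpha=\sqrt{\frac12\log(1/\alpha)}$ and
\[
\psi_d(\alpha)=\max_{\lambda\ge\lambda_\alpha,\ t}\ \sum_{j\in\mathbb Z}f(\lambda,t+j/d).
\]
For fixed $\lambda$, the density $f$ is largest when $t(1-t)=\min(\lambda^2/3,1/4)$. For $\alpha\le e^{-3/2}\approx0.22$, this and convergence of Riemann sums give
\[
\psi_1(\alpha)=4\sqrt{2/\pi}\;\alpha\log(1/\alpha),\qquad
\lim_{d\to\infty}\psi_d(\alpha)/d=4\alpha\lambda_\alpha .
\]

A {\bf monotone likelihood ratio alternative} is one of the form $G=\Phi\circ F$, where $\Phi$ is a convex increasing bijection of $[0,1]$ other than the identity. The Lehmann alternatives $G=F^\theta$ with $\theta>1$ are examples. The {\bf randomized Smirnov test} rejects when $M>r$, and with a constant probability when $M=r$.

We can now state and prove the quantitative form of Narayana's conjecture.

\begin{thm}
Let $m$ and $n$ be positive integers, let $d=\gcd(m,n)$ and $\sigma=\sqrt{mn(m+n)}$, and fix $0<\alpha<1$.
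\begin{enumerate}
\item[\bf 1.] {\bf (Number of levels)} There is an absolute constant $c>0$ such that
\[
c\,mn\,e^{cd}\le|\LA|\le mn\,2^d/d .
\]
\item[\bf 2.] {\bf (Spacing of levels)} There are constants $c_\alpha,K_\alpha>0$, depending only on $\alpha$, such that for all $m,n$ and every saturated refinement $R$,
\begin{align*}
c_\alpha d&\le\sigma\,\delta_\alpha(\LS)\le K_\alpha d,\\
c_\alpha&\le\sigma\,\delta_\alpha(\LR)\le K_\alpha,\\
c_\alpha e^{-K_\alpha\sqrt d}&\le\sigma\,\delta_\alpha(\LA)\le K_\alpha e^{-c_\alpha\sqrt d}.
\end{align*}
\item[\bf 3.] {\bf (Best and worst refinements)} Let $\min(m,n)\to\infty$, with no condition on $m/n$ or $d$. With $R$ ranging over the saturated refinements,
\[
\delta_\alpha(\LS)\sim\frac{\psi_d(\alpha)}\sigma,\qquad
\min_R\delta_\alpha(\LR)\sim\frac{\psi_1(\alpha)}\sigma,\qquad
\max_R\delta_\alpha(\LR)\sim\frac{\kappa\,\psi_1(\alpha)}\sigma .
\]
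The first-touch refinement attains the minimum asymptotically.
\item[\bf 4.] {\bf (Power)} For all $m,n$ and every monotone likelihood ratio alternative, there is a saturated refinement $R$ that is strictly more powerful than the randomized Smirnov test at every level in $\LR\setminus\LS$. This set of levels is nonempty if and only if $d>1$.
\end{enumerate}
\end{thm}

{\em Proof}: {\bf 1.} At most $mn/d$ lines contain cells, and each has at most $2^d-1$ nonempty sets of cells. These account for all nonzero levels, which proves the upper bound.

There are $((m+1)(n+1)-d-1)/2\ge mn/2$ cells, so one saturated refinement already has $mn/2$ distinct levels. For the lower bound we may therefore assume that $d$ is large. Then there are at least $mn/(100d)$ multiples $r$ of $d$ in $[mn/50,mn/25]$. Fix one. It satisfies $r\ge N$ and $\sqrt\nu/50\le\lambda\le\sqrt\nu/25$. So part 3 of Lemma~\ref{weight} applies for $1/8\le t\le1/4$, and there
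\[
-I'(t)\ge3\lambda^2\ge3d/5000.
\]
In this range $w(v+J\ee)\ge ce^{3J/5000}w(v)$. Choose an absolute integer $J$ for which this factor is at least $K_0+1$. Taking every $J$th cell, we obtain at least $d/(8J)-1$ cells $v_1,v_2,\dots$ with
\[
w(v_i)>K_0\sum_{j<i}w(v_j).
\]

Let $A$ and $A'$ be different sets of these cells. Let $i$ be the largest index at which they differ, say $v_i\in A$, and let $C=A\cap\{v_j:j>i\}$. By Lemma~\ref{gap},
\[
L(r,A)\ge L(r,C)+w(v_i)>L(r,C)+K_0\sum_{j<i}w(v_j)\ge L(r,A').
\]
So there are at least $2^{d/(8J)-1}-1$ distinct levels in $(\PP(M>r),\PP(M\ge r)]$. These intervals are disjoint for different $r$, and the lower bound follows.

{\bf 2.} Defects are positive, so we may discard finitely many pairs $(m,n)$. By Lemma~\ref{gap} we may thus assume $\PP(M>0)>\alpha$. Given $\beta\le\alpha$, choose $r>0$ with $\PP(M>r)\le\beta<\PP(M\ge r)$. Then $r+N\ge c_\alpha\sigma$. For large $\nu$ this follows from (\ref{smirnov}), and for bounded $\nu$ from $\sigma=N\sqrt\nu$.

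By Lemma~\ref{gap} and part 2 of Lemma~\ref{weight}, adding a cell of $V_r$ raises the level by at most $K_\alpha/\sigma$. As $|V_r|\le d$, the first two upper bounds follow. The third follows from Lemma~\ref{greedy}, because
\[
\lambda\sqrt d\ge c_\alpha\sqrt d-\sqrt{d/\nu}\ge c_\alpha\sqrt d-\sqrt2 .
\]

For the lower bounds, note that $\PP(M\ge r)\ge\alpha/2$ implies $r\le K_\alpha\sigma$. For large $\nu$ this follows from (\ref{smirnov}), and for bounded $\nu$ from $r\le mn=\sigma\sqrt\nu$. So at most $K_\alpha\sigma/d$ lines contribute levels to $[\alpha/2,\alpha]$. The sets $\LS$, $\LR$ and $\LA$ therefore have at most $K_\alpha\sigma/d$, $K_\alpha\sigma$ and $K_\alpha2^d\sigma$ points in this interval. The pigeonhole principle gives the first two lower bounds, and the third when $d$ is bounded.

Now let $d$, and hence $\nu$, be large in terms of $\alpha$. Choose a multiple $r$ of $d$ with $\lambda_\alpha+1\le\lambda\le\lambda_\alpha+2$. Then $r\ge N$ and $\PP(M\ge r)\le\alpha$. Call a cell of $V_r$ central if $u\ge3\lambda/\sqrt d$. By part 3 of Lemma~\ref{weight}, central cells exist, and each has weight at least
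\[
w_0=c\,e^{-\lambda\sqrt d/3}/\sigma .
\]
The other cells have $\bar t<6\lambda/\sqrt d$, so there are at most $12\lambda\sqrt d+2$ of them. By Lemma~\ref{gap}, the interval $[\PP(M>r),\PP(M>r)+w_0)$ lies below $\PP(M\ge r)$, and every level in it has the form $L(r,A)$ with no central cell in $A$. Hence
\[
\delta_\alpha(\LA)\ge w_0\,2^{-12\lambda\sqrt d-2},
\]
which is the third lower bound.

{\bf 3.} For a given refinement, let $\Delta(\lambda)$ be the largest gap between consecutive levels that arises on a line with $r\ge\lambda\sigma$. Fix $0<\epsilon<\lambda_\alpha$. By (\ref{smirnov}), eventually every refinement satisfies
\begin{equation}\label{sandwich}
\Delta(\lambda_\alpha+\epsilon)\le\delta_\alpha\le\Delta(\lambda_\alpha-\epsilon).
\end{equation}
The function $f$ is uniformly continuous on $[\lambda_\alpha-\epsilon,\infty)\times\mathbb R$ and tends to $0$ uniformly as $\lambda\to\infty$. The pairs $(\lambda,t)$ of the cells become dense in $(0,\infty)\times(0,1)$, since $t$ has spacing $1/N$ and, for fixed $t$, $\lambda$ has spacing $1/\sqrt\nu$. In each case below we estimate $\Delta$ and then let $\epsilon\to0$ in (\ref{sandwich}).

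For the Smirnov test, Lemma~\ref{local} shows that the gap on the line through a cell $v$ is
\[
\sum_{v'\in V_r}\pf(v')=\frac1\sigma\Bigl(\sum_{j\in\mathbb Z}f(\lambda,t+j/d)+o(d)\Bigr).
\]
Lattice points of the line with $0<t<1$ that are not cells cause no error of larger order: they have $u<2\lambda/\sqrt\nu$, so $f=o(1)$ there. The sums divided by $d$ are equicontinuous in $(\lambda,t)$. Averaging over $t$ gives $\psi_d(\alpha)\ge4\alpha\lambda_\alpha d$. The first formula follows.

In the first-touch refinement, the gap caused by $v$ is $\pf(v)$. Its defect is therefore asymptotic to $\psi_1(\alpha)/\sigma$. In any saturated refinement the gap caused by $v$ is at most $\pa(v)$, with equality when $v$ is added first. This gives the formula for the maximum.

It remains to show that no sequence of saturated refinements does asymptotically better than first-touch. We may assume that $N'\to\infty$ or that $(m',n')$ is constant. In the first case $\kappa\to1$, and it suffices that the gap caused by $v$ is at least $\po(v)$.

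In the second case $d\to\infty$. Fix $J$, and choose cells $v$ with $\lambda\to\lambda_\alpha+2\epsilon$ and with $t$ tending to a point where $f(\lambda_\alpha+2\epsilon,\cdot)$ takes its maximum $f_*$. Consider the block $v,v+\ee,\dots,v+(J-1)\ee$. Whatever the order on $V_r$, a path whose maximizing vertices all lie in the block enters the critical region when a cell of the block is added. Let $v'$ and $v'+j\ee$ belong to the block. As in (\ref{delete}), the probability that they are the first and the last maximizing vertex is
\[
a_j\,\frac{b_{d-j}}{b_d}\,\po^{(d-j)}(v')=\frac{a_jf_*/\kappa+o(1)}\sigma .
\]
Hence the average of the $J$ gaps caused by the block is at least
\[
\frac1\sigma\Bigl(\frac{f_*}\kappa\sum_{j<J}\Bigl(1-\frac jJ\Bigr)a_j+o(1)\Bigr).
\]
The sum tends to $\kappa$ as $J\to\infty$, and $f_*\to\psi_1(\alpha)$ as $\epsilon\to0$. This proves the formula for the minimum.

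{\bf 4.} Order the paths by pointwise comparison of $S$. They form a distributive lattice. Let $\Lambda(\omega)$ be the probability of $\omega$ under the alternative divided by its null probability. If $U_{(1)}<\dots<U_{(N)}$ are uniform order statistics, integration over the ordered sample gives Hoeffding's formula
\[
\Lambda(\omega)=\EE\prod_{i:\ {\rm step}\ i\ {\rm is\ north}}\Phi'(U_{(i)}).
\]
On $(0,1)$ the right derivative $\Phi'$ is positive, nondecreasing and not constant. So changing consecutive steps north, east into east, north strictly increases $\Lambda$. Thus $\Lambda$ is strictly increasing on the lattice (compare Savage (1956)).

For $v\in V_r\setminus A$, let $\Omega(v,A)$ be the set of paths with $M=r$ that visit $v$ and avoid $A$. It is a sublattice, and it is nonempty because $\po(v)>0$. Let $\rho(v,A)$ be the average of $\Lambda$ over it. This is the gain in power divided by the gain in level when $v$ is added to $A$. We claim that
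\begin{equation}\label{slope}
\rho(v,A\cup\{v'\})<\rho(v,A)\qquad\mbox{for } v'\in V_r\setminus(A\cup\{v\}).
\end{equation}
On $\Omega(v,A)$, the indicator $\iota$ of visiting $v'$ is increasing. It is not constant. Indeed, it vanishes on a path whose only maximum is at $v$, and it equals $1$ on the join of that path with one whose only maximum is at $v'$. For small $\epsilon>0$ the function $\Lambda-\epsilon\iota$ is still increasing. The FKG inequality therefore gives ${\rm Cov}(\Lambda,\iota)\ge\epsilon\,{\rm Var}(\iota)>0$, which is (\ref{slope}).

Order each $V_r$ greedily. Put $A_0=\emptyset$, let $v_i\notin A_{i-1}$ maximize $\rho(\cdot,A_{i-1})$, and put $A_i=A_{i-1}\cup\{v_i\}$. By (\ref{slope}),
\[
\rho(v_{i+1},A_i)<\rho(v_{i+1},A_{i-1})\le\rho(v_i,A_{i-1}).
\]
So the polygon through the points (level, power) of $A_0,A_1,\dots,V_r$ has strictly decreasing slopes. Its interior vertices lie strictly above the chord joining its ends. That chord is the power of the randomized Smirnov test.

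Interior vertices exist exactly when some $V_r$ has two cells. This is impossible for $d=1$. For $d>1$, the points $(1,0)$ and $(1,0)+\ee$ are two such cells.\hfill$\Box$
\medskip

Table~\ref{orders} collects the orders of magnitude. As an illustration of part 3, take $m=n=100$ and $\alpha=0.05$. The leading terms of the defect are about $0.017$ for the Smirnov test, $0.00034$ for the first-touch refinement, and $0.00068$ for the worst saturated refinement.

\begin{table}[h]
\centering
\begin{tabular}{|l|cc|}\hline
 & distinct levels & defect $\delta_\alpha$\\ \hline
Smirnov test & $\Theta(mn/d)$ & $\Theta(d/\sigma)$\\
one saturated refinement & $\Theta(mn)$ & $\Theta(1/\sigma)$\\
all dominance refinements & $mn\,e^{\Theta(d)}$ & $e^{-\Theta(\sqrt d)}/\sigma$\\ \hline
\end{tabular}
\caption{Orders of magnitude for all $m,n$, in the sense of parts 1 and 2. The first two counts follow from Di Bucchianico and Loeb (1995).}\label{orders}
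\end{table}

{\bf Remark.} Exchanging the samples gives the same results for the lower-tailed test. We have not determined the best constants in the exponents of parts 1 and 2. The refinement in part 4 depends on the alternative, and we do not claim that one refinement serves for all alternatives.

\section*{References}
{\small
\begin{description}
\item Addario-Berry, L. and Reed, B. A. (2008). Ballot theorems for random walks with finite variance. arXiv:0802.2491.
\item Bender, E. A. (1973). Central and local limit theorems applied to asymptotic enumeration. {\em J. Combin. Theory Ser. A} 15, 91--111.
\item Billingsley, P. (1968). {\em Convergence of Probability Measures}. Wiley.
\item Bizley, M. T. L. (1954). Derivation of a new formula for the number of minimal lattice paths from $(0,0)$ to $(km,kn)$\,\dots. {\em J. Inst. Actuar.} 80, 55--62.
\item Caravenna, F. and Chaumont, L. (2013). An invariance principle for random walk bridges conditioned to stay positive. {\em Electron. J. Probab.} 18. arXiv:1204.6148.
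\item Di Bucchianico, A. and Loeb, D. E. (1995). Dominance refinements of the Smirnov two-sample test. arXiv preprint, February 1995.
\item Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. {\em Comm. Math. Phys.} 22, 89--103.
\item Golikov, N., Sukhov, V., Korotkevich, G. and Sergushichev, A. (2026). Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test p-values. arXiv:2607.12853.
\item Hodges, J. L. (1958). The significance probability of the Smirnov two-sample test. {\em Ark. Mat.} 3, 469--486.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.} 58, 13--30.
\item Meng, D. (2009). Nice bounds for the generalized ballot problem. arXiv:0912.1999.
\item Narayana, T. V. (1979). {\em Lattice Path Combinatorics with Statistical Applications}. University of Toronto Press.
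\item Saran, J. and Sen, K. (1982). On the distributions of $R^+_{mn}(j)$ and $(D^+_{mn},R^+_{mn}(j))$. {\em Apl. Mat.} 27, 417--425.
\item Savage, I. R. (1956). Contributions to the theory of rank order statistics: the two-sample case. {\em Ann. Math. Statist.} 27, 590--615.
\item Steck, G. P. and Simmons, G. J. (1973). On the distributions of $R^+_{mn}$ and $(D^+_{mn},R^+_{mn})$. {\em Studia Sci. Math. Hungar.} 8, 79--89.
\item Vervaat, W. (1979). A relation between Brownian bridge and Brownian excursion. {\em Ann. Probab.} 7, 143--149.
\item Vincze, I. (1967). On some questions connected with two-sample tests of Smirnov type. {\em Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. I. University of California Press.
\end{description}}

\end{document}
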